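# Nonlinear Factor Structure and the Spectrum of the Brenier Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear factor structure can be read from the eigenvalues of a covariance matrix. This paper shows that nonlinear factor structure can be read from the eigenvalues of the Jacobian of a Brenier map. Let $S$ be any random vector in $\mathbb R^d$ with $E|S|^2\le1$. Add independent isotropic Gaussian noise of level $\sigma\le1$, and transport the standard normal optimally onto the result. We prove that two quantities agree, up to additive and multiplicative constants that depend only on $k$: (i) the expected logarithmic distance from the Jacobian's spectrum to a spectrum made of $k$ ones and $d-k$ copies of $\sigma$, and (ii) the least sum of squared error, in units of $\sigma^2$, and log-complexity over all piecewise smooth, nondegenerate $k$-factor models for $S$. The constants involve neither $d$ nor $\sigma$. The eigenvalues must be taken point by point. For any density with finite variance, we show that no fixed set of $k$ independent components of Gunsilius and Schennach reconstructs the data better, in mean square, than linear principal components. We also obtain a consistent selector of the number of factors in large panels with smooth, nondegenerate nonlinear factors and weakly dependent errors.

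## 1 Introduction

Principal component analysis (PCA) owes much of its authority to two equivalences. The omitted eigenvalues of the covariance matrix sum to the error of the best linear $k$-factor approximation (Eckart and Young (1936)). In a large panel, an approximate $k$-factor structure corresponds to exactly $k$ diverging eigenvalues (Chamberlain and Rothschild (1983)). A gap in the spectrum is thus both a consequence of a factor model and a certificate that one exists.

Gunsilius and Schennach (2019), hereafter GS, propose a nonlinear extension of PCA. They send the data to a standard normal vector through the Brenier map $T$, which yields independent components. They then rank these components by diagonalizing $\bar J=-E[\ln J]$, where $J$ is the Jacobian of $T$. The method is canonical and nests PCA. Two questions remain. The first is whether a nonlinear factor model leaves a signature in $T$, and whether that signature implies a factor model. The second, which GS explicitly leave open, is how to select the number of factors.

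Their motivating example, the parabola $(\xi,\xi^2-1)$, shows that these questions are delicate. It has one factor, so one would hope that exactly one eigenvalue of $\bar J$ stays bounded as the noise around the curve vanishes. We will see that neither does. The direction that carries the factor turns along the curve, and averaging the matrices mixes it with the noise direction.

This paper shows that, if one diagonalizes *before* averaging, the Brenier map gives a quantitative characterization of nonlinear factor structure. The result applies to any normalized signal observed with isotropic Gaussian noise, which the researcher may add deliberately. It is uniform in the number of variables and in the noise level. Its harder half starts from eigenvalues alone and constructs factors, together with maps of controlled curvature that reproduce the signal at the scale of the noise. The main ingredients are (i) a proof that each signal value is attached to a large convex set of codimension $k$ in the Gaussian space, (ii) random $k$-planes that cross these sets and serve as coordinate charts, and (iii) a convex function of $k$ variables that controls the curvature in all $d$ directions at once.

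Section 2 outlines the argument and states the results. Section 3 relates them to earlier work and Section 4 gives examples. Proofs are in the Appendix.

## 2 Method

### 2.1 Outline

Let $Y=S+\sigma Z$ with $Z$ standard normal. Let $T$ be the Brenier map, that is, the unique gradient of a convex function for which $X=T(Y)$ is standard normal. Denote by
$$\lambda_1(y)\ge\dots\ge\lambda_d(y)$$
the eigenvalues of $J(y)^{-1}$, which is the Jacobian of $T^{-1}$ at $T(y)$. For Gaussian data these are the standard deviations of the principal components. In general they are local versions of those standard deviations, and none is smaller than $\sigma$.

If $S$ fills a $k$-dimensional surface of unit size, one expects $k$ eigenvalues of order one and all others close to $\sigma$. We measure the departure from this pattern by
$$\ell_k(y)=\sum_{j\le k}|\ln\lambda_j(y)|+\sum_{j>k}\ln\frac{\lambda_j(y)}{\sigma},\qquad \Lambda_k=E[\ell_k(Y)].\tag{1}$$
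The expectation of the second sum is the entropy of the omitted components in excess of that of pure noise.

It is not evident that a small $\Lambda_k$ has any global consequence, since (1) does not mention eigenvectors. The link is convexity. As the noise varies around a fixed signal value $s$, the vector $T(s+\sigma Z)$ stays mostly within a convex set, which we call the fibre of $s$. A small $\Lambda_k$ forces typical fibres to be thick in all but $k$ directions. Monotonicity of $T$ prevents the fibres of distant signal values from crossing, so they must stack like the pages of a book. The position within a stack supplies $k$ factors, and the absence of crossings limits the curvature.

### 2.2 Main results

#### 2.2.1 Spectral characterization of factor structure

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of singular values. The letter $C$ denotes constants that depend only on $k$.

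**Assumption 1** *$Y=S+\sigma Z$, where $S$ takes values in $\mathbb R^d$, $E|S|^2<\infty$, $Z\sim N(0,I_d)$ is independent of $S$, $0<\sigma\le1$ and $1\le k<d$.*

Two identities connect the eigenvalues to the signal. The first is the entropy formula of GS, written in terms of the mutual information $\mathcal I$.

**Lemma 1** *Under Assumption 1,*
$$\mathcal I(S;Y)=E\sum_{j=1}^d\ln\frac{\lambda_j(Y)}\sigma,\qquad E|Z-X|^2=2E\sum_{j=1}^d\Big(1-\frac\sigma{\lambda_j(Y)}\Big)\le2(k+\Lambda_k)<\infty.$$

Every random vector is a measurable function of one scalar, so a meaningful notion of factor model must charge for irregularity. We allow several smooth regimes and charge for their number and their roughness.

**Definition 1** *A **$k$-factor representation** of $S$ consists of a countably valued label $\iota$ and a vector $F\in[0,1]^k$, with $(S,\iota,F)$ independent of $Z$, together with $C^1$ maps $g_i:[0,1]^k\to\mathbb R^d$ and numbers $L_i\ge1$, such that:*

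*(i) $\|\nabla g_i(u)\|\le L_i$ and $\|\nabla g_i(u)-\nabla g_i(u')\|\le L_i|u-u'|$ for all $u,u'$;*

*(ii) almost surely, the smallest singular value of $\nabla g_\iota(F)$ is at least $1/L_\iota$;*

*(iii) given $\iota=i$, the vector $F$ has a density bounded by $L_i$.*

*Its **cost** is*
$$R=\frac{E|S-g_\iota(F)|^2}{\sigma^2}+H(\iota)+E[\ln L_\iota],\tag{2}$$
*where $H$ is Shannon entropy. The infimum of the costs of all $k$-factor representations is denoted $\mathcal R_k$.*

Conditions (ii) and (iii) ensure that all $k$ factors are really present. An exact model $S=g(F)$ with a single regime costs $\ln L$, whatever $d$ and $\sigma$ are. Our main result is that the nonconvex problem defining $\mathcal R_k$ has the same value as (1), up to constants.

**Theorem 1** *Under Assumption 1:*

*(a) $\Lambda_k\le C(1+\mathcal R_k)$.*

*(b) If $E|S|^2\le1$, then $\mathcal R_k\le C(1+\Lambda_k)$.*

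*The constant $C$ depends on $k$, but not on $d$, $\sigma$ or the distribution of $S$.*

**Remark** By Markov's inequality, part (b) has a concrete reading. Let $0<\eta<1$ and $t=C(1+\Lambda_k)/\eta$. With probability at least $1-\eta$, the signal lies within distance $\sigma\sqrt t$ of a union of at most $e^t$ images of $[0,1]^k$. The maps have first and second derivatives bounded by $e^t$. No smoothness of the distribution of $S$ is assumed. By comparison, the noise has length about $\sigma\sqrt d$.

The same Brenier map also recovers the signal and the local factor loadings.

**Theorem 2** *Under Assumption 1, consider any $k$-factor representation with cost $R$. Let $\Pi$ be the orthogonal projector onto the range of $\nabla g_\iota(F)$, and let $\hat\Pi$ be the projector onto eigenvectors for $\lambda_1(Y),\dots,\lambda_k(Y)$. Then:*

*(a) $E|Y-\sigma T(Y)-S|^2\le C(1+R)\sigma^2$;*

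*(b) $E\ln\big(1+\|\hat\Pi-\Pi\|^2/\sigma\big)\le C(1+R)$;*

*(c) $\big\|\bar J-(\ln\sigma)(I-E[\Pi])\big\|_*\le C(1+R)$, where $\bar J=-E[\ln J(Y)]$.*

Part (c) identifies what the matrix of GS measures. In a fixed exact model of finite cost, $\bar J/\ln\sigma$ tends to the average projector onto the normal space as $\sigma\to0$. The trace of this limit is $d-k$. However, $k$ eigenvalues of $\bar J$ stay bounded only if $\Pi$ is almost surely constant.

#### 2.2.2 Relationship to linear PCA

GS retain $k$ fixed orthogonal directions of $X$. The next result shows that no choice of these directions, and no way of decoding them, improves on the reconstruction error of PCA. It does not use Assumption 1.

**Theorem 3** *Let $Y$ have a density and a finite covariance matrix $\Sigma$, and let $X=T(Y)$. For every orthogonal projector $P$ of rank $k$ and every measurable map $\Psi$,*
$$E|Y-\Psi(PX)|^2\ge\operatorname{tr}\big((I-P)\Sigma\big).$$
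*In particular, the left side is at least the sum of the $d-k$ smallest eigenvalues of $\Sigma$.*

This concerns reconstruction only, and does not preclude gains in predicting other variables, such as those GS report. Together with Theorem 2, it shows that the nonlinear dimension reduction contained in $T$ resides in its moving eigenspaces.

#### 2.2.3 Asymptotics

Taking $\sigma=d^{-1/2}$ gives a nonlinear counterpart of the Chamberlain–Rothschild theorem for Gaussian idiosyncratic errors.

**Corollary 1** *For each $d>k$, let $Y^{(d)}=S^{(d)}+Z^{(d)}$, where $E|S^{(d)}|^2\le d$ and $Z^{(d)}\sim N(0,I_d)$ is independent of $S^{(d)}$. Let $\lambda_j^{(d)}$ be the associated eigenvalues. Then*
$$\sup_d\,E\Big[\sum_{j\le k}\big|\ln(\lambda^{(d)}_j/\sqrt d)\big|+\sum_{j>k}\ln\lambda^{(d)}_j\Big]<\infty$$
*if and only if the vectors $S^{(d)}/\sqrt d$ have $k$-factor representations for which $H(\iota)$, $E[\ln L_\iota]$ and $E|S^{(d)}-\sqrt d\,g_\iota(F)|^2$ are bounded in $d$.*

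To select the number of factors, the errors need not be Gaussian, because the researcher can supply the Gaussian noise.

**Assumption 2** *One observes $\tilde Y_t=g(F_t)+\varepsilon_t/\sqrt d\in\mathbb R^d$ for $t=1,\dots,n$. For fixed $k\ge1$, $L\ge1$ and $c>0$:*

*(i) the map $g$, which may depend on $d$, satisfies Definition 1(i) with constant $L$, and all singular values of $\nabla g$ are at least $1/L$;*

*(ii) the $F_t$ lie in $[0,1]^k$, and their empirical distribution is within quadratic Wasserstein distance $O_p(n^{-c})$ of a density on $[0,1]^k$ bounded by $L$;*

*(iii) the $n\times d$ matrix with rows $\varepsilon_t$ has operator norm $O_p(\sqrt n+\sqrt d)$.*

This is a panel whose entries have been divided by $\sqrt d$. Condition (ii) holds for independent draws from the density (Fournier and Guillin (2015)). Condition (iii) is a usual way to allow weak serial and cross-sectional dependence.

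Let $n_*=\min(n,d)$, and let $\hat S_1,\dots,\hat S_n$ be the rows of the best rank-$\lceil\sqrt{n_*}\rceil$ approximation of the data matrix. Let $\hat\Lambda_j$ be (1), computed with $S$ uniform on these rows and $\sigma=1/\ln n_*$. Define $\hat k$ as a minimizer of $\hat\Lambda_j$ over $1\le j<d$.

**Theorem 4** *Under Assumption 2, $\Pr(\hat k=k)\to1$ as $\min(n,d)\to\infty$, at any relative rate.*

### 2.3 Implementation

The selector follows the hybrid scheme of GS: a linear step, kernel smoothing, and one Brenier map. Only the last step differs, as one averages functions of the ordered eigenvalues instead of the matrices $\ln J$. The same map yields $\hat\Lambda_j$ for every $j$. The tuning in Theorem 4 is chosen for simplicity, and we make no claim about finite-sample performance or about the cost of computing $T$.

## 3 Discussion

The idea that Jacobian spectra reveal intrinsic dimension is familiar in machine learning. Horvat and Pfister (2022) apply it to normalizing flows fitted to noise-inflated data, and Stanczuk, Batzolis, Deveney, and Schönlieb (2022) develop a related method for diffusion models. Local PCA has a detailed theory (Little, Maggioni, and Rosasco (2017)), also for large nonlinear panels (Feng (2023)). These works argue from an assumed low-dimensional model to a spectrum or an estimator. Theorem 1(a) and Theorem 4 belong to that direction, and we do not claim that consistent dimension estimation is new in itself. What distinguishes Theorem 1 is the matching converse, with linear dependence and constants free of $d$ and $\sigma$. We know of no earlier result of this kind for a transport map. Hallin, Nordhausen, and Radojicic (2026) propose a different transport-based notion of nonlinear principal components.

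Fefferman, Mitter, and Narayanan (2016) test whether a distribution lies near a manifold of given volume and reach, with a sample size independent of $d$. Their procedure searches over candidate manifolds. Here the corresponding value is read from the solution of one convex problem. In exchange, our models are only piecewise smooth and need not be embedded.

The closest antecedents of Theorem 1(b) are in convex analysis. Zajíček (1979) and Alberti (1994) study the points where a convex function has a subdifferential of dimension at least $d-k$. They show that this set is $k$-rectifiable of second order. Aussedat (2025) uses Zajíček's theorem to decompose any measure according to the directions in which optimal transport can split its mass. Controlling curvature by a convex function is the central idea of that literature (see also Veselý and Zajíček (1989)). Those statements are qualitative and concern exact singularities. Our potential is smooth, its singularities are only approximate, and we need bounds that do not deteriorate with $d$. In form, Theorem 1 is closer to the traveling salesman theorems of Jones (1990) and Schul (2007), which equate an explicit functional with the length of a best curve.

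Three limitations should be noted. We do not track the dependence of $C$ on $k$. The noise in Theorem 1 is isotropic Gaussian. Finally, the factors constructed in part (b) have bounded conditional densities but need not be independent.

## 4 Illustrative Examples

### 4.1 Gaussian signals

If $S$ is Gaussian with principal variances $v_1\ge\dots\ge v_d$, then $\lambda_j=(v_j+\sigma^2)^{1/2}$ and
$$\Lambda_k=\tfrac12\sum_{j\le k}|\ln(v_j+\sigma^2)|+\tfrac12\sum_{j>k}\ln(1+v_j/\sigma^2).$$
As $\sigma\to0$, this is bounded exactly when $v_1,\dots,v_k$ are of order one and $\sum_{j>k}v_j=O(\sigma^2)$. This is the usual PCA criterion.

### 4.2 Curves

Let $F$ be uniform on $[0,1]$ and $S=m^{-1/2}(\cos2\pi jF,\sin2\pi jF)_{j\le m}$. The covariance matrix is a multiple of the identity, so PCA finds no structure. Yet $S$ has an exact one-factor representation with $L=(2\pi m)^2$, so $\Lambda_1\le C(1+\ln m)$ for all $\sigma\le1$.

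Now let $S=(\xi,\xi^2-1)$ with $\xi$ standard normal. The integer and fractional parts of $\xi$ give an exact representation of finite cost, so $\Lambda_1$ is bounded as $\sigma\to0$. By Theorem 2(c),
$$\bar J=(\ln\sigma)\operatorname{diag}(1-\beta,\beta)+O(1),\qquad\beta=E[(1+4\xi^2)^{-1}]\approx0.44.$$
Both eigenvalues diverge. By symmetry $\bar J$ is diagonal, and for small $\sigma$ it selects the second coordinate of $X$. That coordinate carries no information about the sign of $\xi$. In contrast, the leading local eigenvector is within an angle $O_p(\sqrt\sigma)$ of the tangent line.

## 5 Conclusion

For a normalized signal smoothed by isotropic Gaussian noise, the local eigenvalues of the Brenier map play the role that covariance eigenvalues play in PCA. Up to constants depending only on $k$, they determine the best trade-off between accuracy and complexity among nonlinear $k$-factor models. When such a model fits, the local eigenvectors recover its loadings. In large panels, the eigenvalues consistently select the number of factors.

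## A Proofs

We write $\gamma$ for the standard normal distribution, on a subspace when the context indicates one. Further, $B$ is the Euclidean unit ball, $P_W$ is the orthogonal projector onto $W$, $h_K(w)=\sup_{x\in K}x\cdot w$, and $\mathrm{KL}$ is relative entropy. Besides textbook inequalities, we use four facts.

**(F1)** Under Assumption 1, $T=\nabla\psi$ is a smooth diffeomorphism of $\mathbb R^d$, since both densities are smooth and positive (Cordero-Erausquin and Figalli (2019)). Moreover, $0\prec J\preceq\sigma^{-1}I$ (Caffarelli (2000), Valdimarsson (2007); see Chewi and Pooladian (2022), Theorem 1 and Lemma 3).

**(F2)** Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$. There are universal $\alpha_0,\beta_0>0$ such that $\mathcal N(K^\circ,tB)\le\mathcal N(B,\alpha_0tK)^{\beta_0}$ for all $t>0$ and all symmetric convex bodies $K$. Here $K^\circ=\{h_K\le1\}$ (Artstein, Milman, and Szarek (2004), Theorem 1).

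**(F3)** Let $p_v:\mathbb R^k\to\mathbb R^d$ be affine maps indexed by the points $v$ of a closed subset of $\mathbb R^k$. Suppose that $|p_v(v)|\le L$, $\|\nabla p_v\|\le L$ and
$$|p_v(v)-p_{v'}(v)|\le L|v-v'|^2,\qquad\|\nabla p_v-\nabla p_{v'}\|\le L|v-v'|.$$
Then some $C^1$ map $g$ on $\mathbb R^k$ agrees with $p_v$ to first order at each $v$, and $\nabla g$ is bounded by $CL$ and $CL$-Lipschitz. For $d=1$ this is Whitney's theorem (Stein (1970), Chapter VI, Theorem 4). The extension operator is linear, so applying the bound to each one-dimensional projection gives the same constant for every $d$.

**(F4)** For a Borel set $\mathcal A$, $\gamma(\mathcal A+v)^2\le e^{|v|^2}\gamma(\mathcal A)$. If $\mathcal A$ is symmetric, $\gamma(\mathcal A+v)\ge e^{-|v|^2/2}\gamma(\mathcal A)$. These follow from the density of a shifted normal, by the Cauchy–Schwarz inequality and by symmetrization respectively.

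For $s\in\mathbb R^d$, put
$$X_s=T(s+\sigma Z),\qquad U_s=Z-X_s,\qquad A_s=\sigma J(s+\sigma Z).$$
The matrix $A_s$ is the Jacobian of $X_s$ with respect to $Z$, and its eigenvalues are $\sigma/\lambda_j\in(0,1]$. Gaussian integration by parts gives
$$E[X_sZ^\top]=E[A_s],\qquad0\le E[Z\cdot U_s]=E\operatorname{tr}(I-A_s)\le k+E\ell_k(s+\sigma Z).\tag{3}$$

**Proof of Lemma 1.** By a change of variables, the differential entropy of $Y$ is that of $X$ plus $E\sum_j\ln\lambda_j$. Subtracting the entropy of $\sigma Z$ gives the first identity. The information is finite and $\lambda_j\ge\sigma$, so $\Lambda_k<\infty$. Since $X$ and $Z$ are both standard normal, $E|Z-X|^2=2E[Z\cdot(Z-X)]$. Now apply (3) conditionally on $S$. ■

**Proof of Theorem 1(a).** Fix a representation with finite cost $R$.

*Step 1: information.* Round $F$ to a grid of mesh $1/\lceil L_\iota/\sigma\rceil$, obtaining $\hat F$ with $|g_\iota(F)-g_\iota(\hat F)|\le\sqrt k\sigma$. Then
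$$\mathcal I(S;Y)\le H(\iota,\hat F)+\frac{E|S-g_\iota(\hat F)|^2}{2\sigma^2}\le k\ln(1/\sigma)+C(1+R).$$
By Lemma 1 and the identity $|x|=x+2(-x)^+$,
$$\Lambda_k\le C(1+R)+2k\,E\ln^+(1/\lambda_k(Y)).\tag{4}$$

*Step 2: tangential derivatives.* For a label $i$, a point $u\in[0,1]^k$ and $z\in\mathbb R^d$, set
$$y=g_i(u)+\sigma z,\qquad v=T(y)-z,\qquad\Theta=\operatorname{tr}\big(\nabla g_i(u)^\top J(y)\nabla g_i(u)\big).$$
We claim that, for all $i$, $z$ and $r>0$,
$$\int_{[0,1]^k}\Theta\,\mathbf 1\{|v|<r\}\,du\le3kL_ir.\tag{5}$$
Let $\psi_r$ be the supremum of those tangent planes of $y\mapsto\psi(y)-z\cdot y$ whose slopes have norm below $r$. It is convex and $r$-Lipschitz. It equals $\psi(y)-z\cdot y$ on the open set where $|T(y)-z|<r$.

Consider $w=\psi_r(g_i(u)+\sigma z)$ as a function of one coordinate $u_j$. It is $rL_i$-Lipschitz. The subgradient inequality shows that its second differences with step $h$ are at least $-rL_ih^2$. Hence $w+rL_iu_j^2/2$ is convex with slopes in $[-rL_i,2rL_i]$, and $\int_0^1(w''+rL_i)\,du_j\le3rL_i$. The integrand is nonnegative. Almost everywhere on $\{|v|<r\}$, it is at least $\partial_jg_i^\top J\,\partial_jg_i$. Integrating over the other coordinates and summing over $j$ proves (5).

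Put $\Xi=\Theta/(L_i(1+|v|^2))$. Summing (5) over dyadic values of $r\ge1$ gives $\int\Xi\,du\le24k$.

*Step 3: change of measure.* Let $Z'=(Y-g_\iota(F))/\sigma$ and let $\mathsf P$ be the law of $(\iota,F,Z')$. Let $\mathsf Q$ be the product of the law of $\iota$, the uniform law and $\gamma$. The chain rule and convexity give
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le E\ln L_\iota+E|S-g_\iota(F)|^2/(2\sigma^2)\le R.$$
Evaluate $v$, $\Theta$ and $\Xi$ at $(\iota,F,Z')$, so that $y=Y$. The variational formula for relative entropy yields $E\ln(1+\Xi)\le R+\ln(1+24k)$. By Lemma 1, $E|v|^2\le4(k+\Lambda_k)+2R$. Jensen's inequality now gives
$$E\ln(1+L_\iota^2\Theta)\le C(1+R)+\ln(1+\Lambda_k).\tag{6}$$
Every unit vector $w$ in the range of $\nabla g_\iota(F)$ satisfies
$$w^\top J(Y)w\le L_\iota^2\Theta.\tag{7}$$
By the min-max principle, $1/\lambda_k\le L_\iota^2\Theta$. Thus (4) and (6) give $\Lambda_k\le C(1+R)+2k\ln(1+\Lambda_k)$. As $\Lambda_k$ is finite, the claim follows. ■

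We now prepare the proof of part (b). Define
$$D(s)=\big\lceil k+\ln(1+|s|)+E|U_s|^2+E\ell_k(s+\sigma Z)\big\rceil.$$
If $E|S|^2\le1$, Lemma 1 gives
$$E[D(S)]\le C(1+\Lambda_k).\tag{8}$$
Once a finite value $D=D(s)$ is fixed, **$M$ denotes a quantity of the form $e^{CD}$**. Like $C$, it may change from line to line.

For $0\le\delta\le1$, the vector $X_s+\delta U_s=Z-(1-\delta)U_s$ is a diffeomorphic image of $Z$. A change of variables and (3) show that its relative entropy with respect to $\gamma$ is
$$\tfrac12(1-\delta)^2E|U_s|^2-(1-\delta)E\operatorname{tr}(I-A_s)-E\ln\det\big(A_s+\delta(I-A_s)\big).\tag{9}$$
This is a standard computation in Gaussian transport; compare Bogachev and Kolesnikov (2013).

**Lemma 2** *If $D(s)=D<\infty$, then $\Pr(|S-s|\le r\sigma)\le\sigma^ke^{2D+r^2/2}$ for all $r>0$.*

**Proof.** Let $f$ be the density of $Y$ and let $q$ be the probability in question, which we may assume positive. At $\delta=0$, expression (9) equals $\mathrm{KL}(N(s,\sigma^2I)\|f)$ and is at least $k\ln(1/\sigma)-2D$. On the other hand, $f$ is at least $q$ times a mixture of densities $N(s',\sigma^2I)$ with $|s'-s|\le r\sigma$. By convexity, the same relative entropy is at most $\ln(1/q)+r^2/2$. ■

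By (F1), $T^{-1}(x)=\sigma x+\nabla\phi(x)$ for a smooth convex function $\phi$, and $\nabla\phi(X_s)=s+\sigma U_s$. Averaging tangent planes gives an affine minorant of $\phi$:
$$m_s(x)=E\big[\phi(X_s)+\nabla\phi(X_s)\cdot(x-X_s)\big]\le\phi(x).$$
Its slope is $\bar s=s+\sigma E[U_s]$, so that $|\bar s-s|\le\sigma\sqrt D$. By (3),
$$E[(\phi-m_s)(X_s)]=\sigma E\big[U_s\cdot(X_s-EX_s)\big]=\sigma E[U_s\cdot Z]-\sigma E|U_s-EU_s|^2\le D\sigma.\tag{10}$$
The fibre of $s$ is the convex set $\{\phi-m_s\le8D\sigma\}$. The next lemma finds a large flat piece inside it. Let $\tau=1/(3(k+1)(2k+1))$.

**Lemma 3** *If $D(s)=D<\infty$, there exist a point $x_0$ with $|x_0|^2\le CD$, a subspace $W$ of codimension $k$, and a symmetric convex body $K$ in $W$ with $\gamma(K)\ge1/M$, such that $\phi-m_s\le8D\sigma$ on $x_0+\tau K$.*

**Proof.** We drop the subscript from $X_s,U_s,A_s$ and put $b=EX$, so that $|b|\le\sqrt D$.

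The sum of the $k+1$ smallest eigenvalues is a concave function of a symmetric matrix. Hence the $(k+1)$-th smallest eigenvalue of $EA$ is at least
$$\frac{E[\sigma/\lambda_{k+1}]}{k+1}\ge\frac{e^{-D}}{k+1}=:\alpha.$$
Let $V$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $EA$. Put $P=P_{V^\perp}$ and
$$\mathcal C=\{x:\ (\phi-m_s)(x)\le8D\sigma,\ |P_Vx|\le8\sqrt D\}.$$
Apply Markov's inequality to (10), to $|U|^2$ and to $|P_VZ|^2$. It shows that, with probability at least $3/4$, both $X\in\mathcal C$ and $|U|\le4\sqrt D$.

*Step 1: $P\mathcal C$ contains a ball.* Let $\mathcal Z$ be the compact convex set of vectors $E[h(Z)(X-b)]$ with $|h|\le1/2$. Each point of $b+\mathcal Z$ is an average of $X$ with weight $1+h-Eh\in[0,2]$. By (10) and Jensen's inequality, $\phi-m_s\le2D\sigma$ there.

For a unit vector $w$, let $\xi=w\cdot(X-b)$. The Gaussian Poincaré inequality gives $E\xi^2\le1$, so $h_{\mathcal Z}(w)=E|\xi|/2\le1/2$. Thus $b+\mathcal Z\subset\mathcal C$. If $w\perp V$, then (3) gives
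$$\alpha^2\le\big(E[\xi\,(w\cdot Z)]\big)^2\le E|\xi|\;E\big[|\xi|(w\cdot Z)^2\big]\le\sqrt3\,E|\xi|.$$
Hence $P\mathcal C$ contains the ball of $V^\perp$ with center $Pb$ and radius $\theta=\alpha^2/4$.

*Step 2: $2P\mathcal C$ has large measure.* Take $\delta=\theta/(4\sqrt D)$. Then $X+\delta U\in\mathcal C+\theta B$ with probability at least $3/4$. Expression (9) is at most $D+k\ln(1/\delta)\le CD$. The inequality $\mathsf P(\mathcal A)\ln(1/\gamma(\mathcal A))\le\mathrm{KL}(\mathsf P\|\gamma)+\ln2$ then gives $\gamma(\mathcal C+\theta B)\ge1/M$.

By Step 1, $P(\mathcal C+\theta B)\subset2P\mathcal C-Pb$. By (F4), $p:=\gamma(2P\mathcal C)\ge1/M$. The set $\mathcal C$ has nonempty interior, because $X$ has a density. Intersecting it with a large ball, we may assume that it is a convex body and that $p\ge1/M$ still holds.

*Step 3: symmetrization.* For $y\in V^\perp$, let $K_y=\{w\in V^\perp:y\pm w\in\sqrt8P\mathcal C\}$. If $\xi,\xi'$ are independent standard normal vectors in $V^\perp$, then so are $(\xi\pm\xi')/\sqrt2$. Hence $E\gamma(K_\xi)=p^2$, and the set $\{y:\gamma(K_y)\ge p^2/2\}$ has measure at least $p^2/2$. This set is convex by Prékopa's theorem. A convex set that misses $rB$ has measure at most $e^{-r^2/2}$. We can therefore fix $y$ with $|y|^2\le CD$ and $\gamma(K_y)\ge1/M$. With $y_0=y/\sqrt8$, we have $y_0+K_y/\sqrt8\subset P\mathcal C$.

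*Step 4: from a projection to a section.* Let $x_0$ be the centroid of $\{x\in\mathcal C:Px=y_0\}$, so that $|x_0|^2\le CD$. Put
$$\mathcal D=\{x\in\mathcal C-x_0:\ Px\in K_y/\sqrt8\}.$$
This is a convex body, since $y_0$ is interior to $P\mathcal C$. Given $x\in\mathcal D$, choose $x'\in\mathcal D$ with $Px'=-Px$. Their midpoint $x''$ belongs to the $k$-dimensional set $\mathcal D\cap V$, whose centroid is $0$. Minkowski's centroid inequality gives $-x''\in k\mathcal D$. Hence $-x=x'-2x''\in(2k+1)\mathcal D$. It follows that $\mathcal D\subset(2k+1)\mathcal D_0$, where $\mathcal D_0=\mathcal D\cap(-\mathcal D)$.

By Auerbach's lemma and the Hahn–Banach theorem, there is a linear projection $\pi$ onto $V$ with $\pi\mathcal D_0\subset k\mathcal D_0$. Let $W=\ker\pi$, which $P$ maps bijectively onto $V^\perp$. Let $K=\{w\in W:Pw\in K_y\}$. For $w\in K$, choose $x\in\mathcal D$ with $Px=Pw/\sqrt8$. Then
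$$w/\sqrt8=(I-\pi)x\in(k+1)(2k+1)\mathcal D_0.$$
Thus $x_0+\tau K\subset\mathcal C$. Finally, $P$ is a contraction, so Anderson's inequality gives $\gamma(K)\ge\gamma(K_y)$. ■

**Lemma 4** *For $K$ as in Lemma 3, $|P_Ww|\le Mh_K(w)$ for all $w$. Moreover, $\{w\in W:h_K(w)\le D\}$ can be covered by $M$ balls of radius $C\sqrt D$.*

**Proof.** For a unit vector $w\in W$, the body $K$ lies in a slab of width $2h_K(w)$. Thus $\gamma(K)\le h_K(w)$, which is the first claim. By (F4), a family of disjoint translates of $K$ with centers in $\sqrt DB$ has at most $e^{D/2}/\gamma(K)$ members. Taking a maximal family gives $\mathcal N(\sqrt DB,2K)\le M$. Apply (F2) with $t=2/(\alpha_0\sqrt D)$. ■

**Proof of Theorem 1(b).** Partition $\{s:D(s)<\infty\}$ into countably many Borel sets of diameter at most $\sigma$, on each of which $D(\cdot)$ is constant. Choose a representative in each set, and let $S^*$ be the representative of $S$. Below, $s$ and $s'$ range over representatives. For each $s$, fix $x_0$, $W$ and $K=K_s$ as in Lemma 3, and put $\mathcal T=W^\perp$.

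*Step 1: random charts.* A chart is a point $a\in\mathbb R^d$ together with a $k\times d$ matrix $G$ with rows $\xi_1,\dots,\xi_k$. Say that $s$ accepts the chart if:

1. $P_W(a-x_0)\in\frac\tau4K$ and $|P_{\mathcal T}(a-x_0)|\le\tau/(8k)$;
2. $P_W\xi_j\in K$ for all $j$, and the singular values of $G|_{\mathcal T}$ lie in $[1/2,2]$;
3. $|G\bar s|\le e^{C_0D}$.

Draw $a\sim N(0,\tau^2I/16)$ and, independently, $G$ with independent standard normal entries. The events in conditions 1 and 2 are independent, and by Lemma 3 and (F4) they hold together with probability at least $1/M$. Since $E|G\bar s|^2=k|\bar s|^2\le M$, a large $C_0=C_0(k)$ makes condition 3 fail with at most half that probability. So $s$ accepts with probability at least $1/M$.

Draw an independent sequence of charts, and let $N(s)$ be the index of the first one that $s$ accepts. Its mean is at most $M$. By Jensen's inequality and Fubini's theorem, we can fix a sequence for which every $N(s)$ is finite and
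$$E\ln N(S^*)\le C\,E[D(S)].\tag{11}$$

Let $(a,G)$ be the first chart accepted by $s$. Solve $P_{\mathcal T}(a+G^\top t_s-x_0)=0$ for $t_s\in\mathbb R^k$. Then $|t_s|\le\tau/(4k)$, and hence $a+G^\top t_s\in x_0+\frac\tau2K_s$. By Lemma 3,
$$\phi\le m_s+8D\sigma\quad\text{on}\quad a+G^\top t_s+\tfrac\tau2K_s.\tag{12}$$

On the event $S^*=s$, define the unnormalized factors $F^*=G\bar s+\sigma\zeta$, where $\zeta$ is independent and uniform on $[0,1]^k$. A *class* is the set of representatives with given values of $D$ and $N$. A *pair* of the class is a couple $(s,u)$ with $s$ in the class and $u\in G\bar s+[0,\sigma]^k$. Every pair has $|u|\le M$. We now fix a class.

*Step 2: a convex control function.* Let $s,s'$ belong to the class. Put $w=\bar s'-\bar s$, $c_s=-m_s(a)$ and $\epsilon=8D\sigma$. Since $m_{s'}\le\phi$, inequality (12) gives
$$c_{s'}\ge c_s+t_s\cdot Gw+\tfrac\tau2h_{K_s}(w)-\epsilon.\tag{13}$$
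Define $c(u)=\sup_s\{c_s+t_s\cdot(u-G\bar s)\}$, the supremum being over the class. By (13), $c_s\le c(G\bar s)\le c_s+\epsilon$. So $c$ is finite, convex and 1-Lipschitz on $\mathbb R^k$. Write
$$\Delta(u,u')=c(u')+c(2u-u')-2c(u)\ge0.$$
We have $c(G\bar s')\ge c_{s'}$ and $c(G\bar s-Gw)\ge c_s-t_s\cdot Gw$. With (13), these give $\frac\tau2h_{K_s}(w)\le\Delta(G\bar s,G\bar s')+3\epsilon$. Since $c$ is 1-Lipschitz, any two pairs $(s,u)$ and $(s',u')$ satisfy
$$h_{K_s}(w)\le C\big(\Delta(u,u')+D\sigma\big).\tag{14}$$

Let $\Gamma_s=(G|_{\mathcal T})^{-1}$, and define the affine map $\alpha_{s,u}(v)=\bar s+\Gamma_s(v-u)$. Here $\mathcal T$ and $W$ are those of $s$. From $P_{\mathcal T}w=\Gamma_s(Gw-GP_Ww)$ we get
$$\bar s'-\alpha_{s,u}(u')=P_Ww+\Gamma_s\eta,\qquad\eta=Gw-(u'-u)-GP_Ww.$$
Condition 2 gives $|\eta|\le\sqrt k(\sigma+h_{K_s}(w))$. Lemma 4 and (14) now have two consequences. First,
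$$|\bar s'-\alpha_{s,u}(u')|\le M\big(\Delta(u,u')+\sigma\big).\tag{15}$$
Second, there are vectors $\omega_{s,l}$, $1\le l\le M$, depending only on $s$ and of norm at most $M\sigma$, such that
$$\Delta(u,u')\le k\sigma\quad\Longrightarrow\quad\min_l|\bar s'-\alpha_{s,u}(u')-\omega_{s,l}|\le C\sqrt D\,\sigma.\tag{16}$$
Indeed, in that case $h_{K_s}(w)\le CD\sigma$, so Lemma 4 covers the possible values of $P_Ww$. The vector $\Gamma_s\eta$ lies in a $k$-dimensional ball of radius $CD\sigma$, which is covered by $(CD)^k$ balls of radius $\sigma$.

*Step 3: the factors have bounded density.* Let $\nu(\cdot)=\Pr(S^*\text{ is in the class},\,F^*\in\cdot\,)$. Its density at $u$ is $\sigma^{-k}$ times the probability that $(S^*,u)$ is a pair. Fix one pair $(s,u)$, if there is any, and apply (16) with $u'=u$. It follows that, whenever $(S^*,u)$ is a pair, $S$ lies in one of $M$ balls of radius $C\sqrt D\sigma$. After enlarging $C$, these balls can be centered at members of the class. By Lemma 2, each has probability at most $M\sigma^k$. Hence the density of $\nu$ is at most $M$.

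*Step 4: curvature.* Let $\kappa(u)$ be the least integer $\kappa\ge1$, or $\infty$ if there is none, such that
$$\Delta(u,u')\le\kappa|u'-u|^2\ \text{ for all }u',\qquad\nu(u+\rho B)\ge\rho^k/\kappa\ \text{ for all }0<\rho\le1.\tag{17}$$
We claim that $\nu\{\kappa>t\}\le M/t$ for integers $t\ge2$.

Consider the first condition. It holds automatically when $|u'-u|\ge1$ and $\kappa\ge2$. Let $\mu_c$ be the distributional Laplacian of $c$. It is a positive measure, and it gives mass at most $C\rho^{k-1}$ to balls of radius $\rho$ because $c$ is 1-Lipschitz. The function $h\mapsto\Delta(u,u+h)$ is convex and nonnegative. Its value at $h$ is therefore at most $2^k$ times its average over $2|h|B$. For $|h|\le1$, Green's formula then yields
$$\Delta(u,u+h)\le C|h|^2\sup_{\rho\le2}\rho^{-k}\mu_c(u+\rho B).$$
By the Hardy–Littlewood weak-type inequality, the points $|u|\le M$ at which the first condition fails with $\kappa=t$ have Lebesgue measure at most $M/t$. By Step 3, their $\nu$-measure is also at most $M/t$.

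Consider the second condition. By Besicovitch's theorem, the points $|u|\le M$ at which it fails are covered with bounded overlap by balls of radii $\rho\le1$ and $\nu$-measure below $\rho^k/t$. These balls have total volume at most $M$. This proves the claim.

Consequently $\int\sqrt\kappa\,d\nu\le e^{C_1D}$ in every class, with $C_1=C_1(k)$. Summing over classes gives $E[\sqrt{\kappa(F^*)}\,e^{-(C_1+1)D}N^{-2}]\le1$. By Jensen's inequality and (11),
$$E\ln\kappa(F^*)\le C\,E[D(S)].\tag{18}$$

*Step 5: smooth maps.* Fix a class and a finite value of $\kappa$. Partition $\mathbb R^k$ into a grid of cubes of side $r=\sqrt{\sigma/\kappa}$. Color the cubes with $2^k$ colors by the parities of their indices, so that distinct cubes of one color are at distance at least $r$.

Keep the finitely many cubes $Q$ for which some pair $(s,u)$ has $u\in Q$ and $\kappa(u)=\kappa$. Choose one such pair $(s_Q,u_Q)$, and write $\alpha_Q,\Gamma_Q,\omega_{Q,l}$ for the associated objects. If $(s',u')$ is any pair with $u'\in Q$, then $\Delta(u_Q,u')\le k\sigma$. By (16), there is a least $l\le M$ with
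$$|\bar s'-\alpha_Q(u')-\omega_{Q,l}|\le C\sqrt D\,\sigma.\tag{19}$$
Applying this to the pair $(S^*,F^*)$, with $\kappa=\kappa(F^*)$, defines the label
$$\iota=(D,\ N,\ \kappa,\ l,\ \text{color of the cube containing }F^*).$$

Fix a value of the label. We glue the affine maps $\alpha_Q+\omega_{Q,l}$ over the retained cubes of its color. Take two such cubes $Q\ne Q'$ and put $\rho=|u_Q-u_{Q'}|$. Then $\rho\ge r$, so $\sigma\le\kappa\rho^2$. Let $(s,v)$ be any pair of the class with $|v-u_Q|\le\rho$. By (15) and (17), both $\alpha_Q(v)$ and $\alpha_{Q'}(v)$ are within $M\kappa\rho^2$ of $\bar s$. Hence
$$|\alpha_Q(v)-\alpha_{Q'}(v)|\le M\kappa\rho^2\tag{20}$$
at $v=u_Q$ and at $\nu$-almost every $v\in u_Q+\rho B$.

Suppose $\rho\le1$, and let $e$ be a leading right singular vector of $\Gamma_Q-\Gamma_{Q'}$. The ball $u_Q+\rho B$ has $\nu$-measure at least $\rho^k/\kappa$. By Step 3, the part of it where $|e\cdot(v-u_Q)|\le\beta\rho$ has measure at most $M\beta\rho^k$. So (20) holds at some $v$ with $|e\cdot(v-u_Q)|\ge\rho/(M\kappa)$. Comparing with $v=u_Q$ gives
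$$\|\Gamma_Q-\Gamma_{Q'}\|\le M\kappa^2\rho.\tag{21}$$
For $\rho>1$, inequality (21) follows from $\|\Gamma_s\|\le2$.

The offsets $\omega_{Q,l}$ have norm at most $M\sigma\le M\kappa\rho^2$. Distances between points of $Q$ and points of $Q'$ are at least $\rho/C$, and the cubes have diameter at most $C\rho$. Thus (20) at $u_Q$ and (21) verify the hypotheses of (F3) on the union of the closed cubes, with constant $M\kappa^2$. We obtain a map $g^*_\iota$ that agrees to first order with $\alpha_Q+\omega_{Q,l}$ on each cube. Its derivative is bounded by $M\kappa^2$ and is $M\kappa^2$-Lipschitz. At $F^*$, the derivative equals some $\Gamma_Q$, whose singular values are at least $1/2$.

*Step 6: the cost.* Within each class, map a cube $[-M,M]^k$ containing $F^*$ affinely onto $[0,1]^k$. This turns $F^*$ and $g_\iota^*$ into $F$ and $g_\iota$. By Steps 3 and 5, Definition 1 holds with $L_i=M\kappa^2/\Pr(\iota=i)$. By (19),
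$$|S-g_\iota(F)|\le\sigma+\sqrt D\sigma+C\sqrt D\sigma.$$
Any positive integer variable $N'$ satisfies $H(N')\le1+2E\ln N'$. Applying this to $D$, $N$, $\kappa$ and $l$, and using (11) and (18), gives $H(\iota)\le C\,E[D(S)]$. Then $E\ln L_\iota\le C\,E[D(S)]$ as well. All three terms of (2) are therefore at most $C\,E[D(S)]$, and (8) completes the proof. ■

**Proof of Theorem 2.** We may assume $R<\infty$. Since $Y-\sigma T(Y)-S=\sigma(Z-X)$, part (a) follows from Lemma 1 and Theorem 1(a).

For a unit vector $w$ in the range of $\Pi$, inequality (7) gives $|(I-\hat\Pi)w|^2\le\lambda_{k+1}L_\iota^2\Theta$. The two projectors have equal rank, so $x:=\|\hat\Pi-\Pi\|=\|(I-\hat\Pi)\Pi\|$. Hence $x^2/\sigma\le e^{\ell_k(Y)}L_\iota^2\Theta$. Part (b) follows from (6) and Theorem 1(a).

By (1), $\|-\ln J-(\ln\sigma)(I-\hat\Pi)\|_*=\ell_k(Y)$. Also $\|\hat\Pi-\Pi\|_*\le2kx$. Since $x\le1$,
$$x\ln(1/\sigma)=x\ln(x^2/\sigma)+2x\ln(1/x)\le\ln(1+x^2/\sigma)+1.$$
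Taking expectations proves (c). ■

**Proof of Theorem 3.** Write $Y=\nabla\varphi(X)$ with $\varphi$ convex. Since $\nabla\varphi\in L^2(\gamma)$, the Poincaré inequality gives $\varphi\in L^2(\gamma)$. Choose coordinates in which $P$ keeps the first $k$. Expand $\varphi=\sum_\alpha c_\alpha\mathrm{He}_\alpha$ in orthonormal Hermite polynomials, for which $\partial_j\mathrm{He}_\alpha=\sqrt{\alpha_j}\,\mathrm{He}_{\alpha-e_j}$. Put $a=\sum_{j\le k}\alpha_j$ and $b=\sum_{j>k}\alpha_j$.

The best decoder is $E[Y\mid PX]$, which keeps the polynomials that involve only the first $k$ variables. Therefore
$$E\big|Y-E[Y\mid PX]\big|^2=\sum_\alpha c_\alpha^2\big(a\mathbf 1\{b\ge1\}+b\mathbf 1\{b\ge2\}\big),$$
$$\operatorname{tr}\big((I-P)\Sigma\big)=\sum_\alpha c_\alpha^2\,b\,\mathbf 1\{a+b\ge2\}.$$
The first weight is at least the second in each of the cases $b=0$, $b=1$ and $b\ge2$. ■

**Proof of Corollary 1.** Dividing $Y^{(d)}$ by $\sqrt d$ divides each eigenvalue by $\sqrt d$. Apply Theorem 1 with $\sigma=d^{-1/2}$. ■

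**Proof of Theorem 4.** Let $m=\lceil\sqrt{n_*}\rceil$. Let $\mathbf G$, $\mathbf E$ and $\hat{\mathbf S}$ be the matrices with rows $g(F_t)$, $\varepsilon_t/\sqrt d$ and $\hat S_t$. Rounding each $F_t$ to a grid with $\lfloor m^{1/k}\rfloor^k$ points gives a matrix $\mathbf G_0$ of rank at most $m$. In Frobenius norm, $\|\mathbf G-\mathbf G_0\|_F\le CL\sqrt n\,m^{-1/k}$.

The matrix $\hat{\mathbf S}$ fits $\mathbf G+\mathbf E$ at least as well as $\mathbf G_0$ does, and $\hat{\mathbf S}-\mathbf G_0$ has rank at most $2m$. Expanding the squares gives
$$\|\hat{\mathbf S}-\mathbf G_0\|_F\le2\|\mathbf G-\mathbf G_0\|_F+2\sqrt{2m}\,\|\mathbf E\|.$$
Hence $n^{-1}\sum_t|\hat S_t-g(F_t)|^2=O_p(m^{-2/k}+m/n_*)$.

Conditionally on the data, draw $t$ uniformly, and couple $F_t$ optimally with a vector $F$ having the density in Assumption 2(ii). This gives a one-regime representation of $\hat S_t$. Its cost is $\ln L+O_p(n_*^{-c'}\ln^2n_*)$ for some $c'>0$. By Theorem 1(a), $\hat\Lambda_k=O_p(1)$.

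For $j\ne k$, consider the eigenvalue $\lambda$ of index $\min(j,k)+1$. It contributes $|\ln\lambda|+\ln(\lambda/\sigma)\ge\ln(1/\sigma)$ to $\ell_j+\ell_k$. Thus $\hat\Lambda_j\ge\ln\ln n_*-\hat\Lambda_k$ for all $j\ne k$ simultaneously, and the result follows. ■

## References

ALBERTI, G. (1994): "On the structure of singular sets of convex functions," *Calculus of Variations and Partial Differential Equations*, 2, 17–27.

ARTSTEIN, S., V. MILMAN, AND S. J. SZAREK (2004): "Duality of metric entropy," *Annals of Mathematics*, 159, 1313–1328.

AUSSEDAT, A. (2025): "Locality of centred tangent cones in the Wasserstein space," arXiv:2508.10837.

BOGACHEV, V. I., AND A. V. KOLESNIKOV (2013): "Sobolev regularity for the Monge–Ampère equation in the Wiener space," *Kyoto Journal of Mathematics*, 53, 713–738.

CAFFARELLI, L. A. (2000): "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Communications in Mathematical Physics*, 214, 547–563.

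CHAMBERLAIN, G., AND M. ROTHSCHILD (1983): "Arbitrage, factor structure, and mean-variance analysis on large asset markets," *Econometrica*, 51, 1281–1304.

CHEWI, S., AND A.-A. POOLADIAN (2022): "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," arXiv:2203.04954.

CORDERO-ERAUSQUIN, D., AND A. FIGALLI (2019): "Regularity of monotone transport maps between unbounded domains," *Discrete and Continuous Dynamical Systems*, 39, 7101–7112.

ECKART, C., AND G. YOUNG (1936): "The approximation of one matrix by another of lower rank," *Psychometrika*, 1, 211–218.

FEFFERMAN, C., S. MITTER, AND H. NARAYANAN (2016): "Testing the manifold hypothesis," *Journal of the American Mathematical Society*, 29, 983–1049.

FENG, Y. (2023): "Optimal estimation of large-dimensional nonlinear factor models," arXiv preprint.

FOURNIER, N., AND A. GUILLIN (2015): "On the rate of convergence in Wasserstein distance of the empirical measure," *Probability Theory and Related Fields*, 162, 707–738.

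GUNSILIUS, F., AND S. SCHENNACH (2019): "Independent nonlinear component analysis," cemmap Working Paper CWP46/19.

HALLIN, M., K. NORDHAUSEN, AND U. RADOJICIC (2026): "Directional nonlinear principal components: a measure transportation approach," arXiv:2611.02158.

HORVAT, C., AND J.-P. PFISTER (2022): "Intrinsic dimensionality estimation using normalizing flows," *Advances in Neural Information Processing Systems*, 35.

JONES, P. W. (1990): "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, 102, 1–15.

LITTLE, A. V., M. MAGGIONI, AND L. ROSASCO (2017): "Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature," *Applied and Computational Harmonic Analysis*, 43, 504–567.

SCHUL, R. (2007): "Subsets of rectifiable curves in Hilbert space: the analyst's TSP," *Journal d'Analyse Mathématique*, 103, 331–375.

STANCZUK, J., G. BATZOLIS, T. DEVENEY, AND C.-B. SCHÖNLIEB (2022): "Your diffusion model secretly knows the dimension of the data manifold," arXiv:2212.12611.

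STEIN, E. M. (1970): *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton.

VALDIMARSSON, S. I. (2007): "On the Hessian of the optimal transport potential," *Annali della Scuola Normale Superiore di Pisa*, 6, 441–456.

VESELÝ, L., AND L. ZAJÍČEK (1989): "Delta-convex mappings between Banach spaces and applications," *Dissertationes Mathematicae*, 289.

ZAJÍČEK, L. (1979): "On the differentiation of convex functions in finite and infinite dimensional spaces," *Czechoslovak Mathematical Journal*, 29, 340–348.
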